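# A SHORT PROOF OF CONSISTENCY FOR SELF-CONSISTENT ESTIMATORS WITH MIDDLE-CENSORED DATA

Claude

*Autonomous unpublished manuscript*

This paper gives a short proof of the theorem of Jammalamadaka and Mangalam (2003) on middle-censored data. For i.i.d. observations with independent censoring, and under their identifiability condition, we show that the limiting self-consistency equation has exactly one solution among distribution functions and that every self-consistent estimator (SCE) is uniformly strongly consistent. Both conclusions follow from a single elementary inequality. The original theorem also assumes continuous distributions and a constant end point for the censoring interval. The present proof needs neither assumption.

*Keywords:* Middle-censoring; Self-consistency; Strong consistency; Inverse probability weighting

*AMS Subject Classifications:* Primary: 62G05, 62G20; Secondary: 62N01

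## 1 INTRODUCTION

When lifetimes are only partly observed, a natural way to estimate their distribution is to spread the mass of each censored observation over its possible values, in proportion to the estimate itself. This is the self-consistency principle of Efron (1967). For right-censored data it leads to the estimator of Kaplan and Meier (1958), and Turnbull (1974) applied it to doubly-censored data. Jammalamadaka and Mangalam (2003), hereafter JM, applied it to middle-censored data, in which a lifetime that falls inside a random interval $(L,R)$ is reported only as that interval.

The main result of JM, their Theorem 2, assumes that $L$ is constant, that the lifetime and $R$ have continuous distributions, and that an identifiability condition holds. It states that the true distribution is the only solution of the limiting self-consistency equation, and that the SCE is uniformly strongly consistent. Their proof extracts a convergent subsequence, passes to the limit in a nonlinear integral equation, differentiates that equation, and excludes other solutions by an analysis of signs. They leave uniqueness for a general censoring interval open.

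Other routes are known. With $L$ constant, the data to the right of $L$ are left-censored, so one may appeal to the theory of the product-limit estimator. The work is then done by Efron's characterization and by a strong law such as that of Stute and Wang (1993). Gu and Zhang (1993) proved consistency of SCEs for doubly-censored data. Yu, Li and Wong (2000) did so, under regularity conditions, for a mixture of exact and interval-censored observations, and Shen (2011) applied this theory to the nonparametric maximum likelihood estimator (NPMLE) under middle-censoring. Jammalamadaka and Iyer (2004) studied a more tractable approximation to the SCE. Thus consistency results with two random end points already exist, and our main contribution is the proof.

We compare the SCE with a reweighted empirical measure of the uncensored observations. Integrating the self-consistency equation against the difference of the two measures bounds a weighted chi-square distance between them by two Glivenko–Cantelli errors. No subsequence is extracted, and the equation is never differentiated, solved or passed to the limit. Only basic measure theory and the strong law of large numbers are used.

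The ingredients have precedents. Inverse probability weighting goes back to Horvitz and Thompson (1952), and Shen (2010) used it for middle-censored data. Testing the likelihood equations in the direction of the true distribution is the method of Jewell (1982); see also Groeneboom and Wellner (1992). Replacing the true distribution by an approximation carried by the data is a device of Murphy (1994) and Wijers (1995), described in Gill (1994). This line of work on maximum likelihood estimators is the closest to ours in method. What we add is the finite-sample inequality of Lemma 1, which applies to every SCE.

In Section 2 we put the sample and limiting equations in a common form. Section 3 contains the inequality and the theorem, and Section 4 gives examples.

## 2 THE SELF-CONSISTENCY EQUATIONS

Let $X$ be a real random variable with distribution function $F_0$ and law $\mu_0$. Let $(L,R)$, with $-\infty\le L<R\le\infty$, be independent of $X$ and have law $G$. We identify a pair $(l,r)$ with the open interval $I=(l,r)$. Take i.i.d. copies $X_i$ and $I_i=(L_i,R_i)$, and put $\delta_i=1\{X_i\notin I_i\}$. The $i$th observation is $X_i$ if $\delta_i=1$, and $I_i$ otherwise. We write $\|\cdot\|$ for the supremum norm on $\mathbb R$.

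An SCE is any distribution function $F_n$ that satisfies, for all $t$,

$$
F_n(t)=\frac1n\sum_{i:\,\delta_i=1}1\{X_i\le t\}+\frac1n\sum_{i:\,\delta_i=0}\left[1\{R_i\le t\}+1\{t\in I_i\}\frac{F_n(t)-F_n(L_i)}{F_n(R_i-)-F_n(L_i)}\right]. \tag{1}
$$

The limiting equation is

$$
F(t)-F_0(t)=\int_{l<t<r}\left[\frac{F(t)-F(l)}{F(r-)-F(l)}\,\mu_0(I)+F_0(l)-F_0(t)\right]dG(l,r). \tag{2}
$$

This is equation (11) of JM, where $F_0$ is continuous and $\mu_0(I)$ is written as $F_0(r)-F_0(l)$. Intervals with $\mu_0(I)=0$ contribute zero, and clearly $F=F_0$ is a solution. The remaining denominators are understood to be positive, $G$-almost everywhere in the case of (2). Remark 1 shows that one may instead read $0/0$ as $0$.

Let $A(t)=P(L<t<R)$. The *identifiability condition* of JM is that $\mu_0[u,v]=0$ whenever $u\le v$ and $A\equiv1$ on $[u,v]$. The set $\{A=1\}$ is an interval, because an interval that covers two points covers everything between them. It is therefore a countable union of compact intervals, and the condition says exactly that $\mu_0\{A=1\}=0$.

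Let $\mathcal I$ be the set of open intervals with $\mu_0(I)>0$, and let $\gamma_0$ be the restriction of $G$ to $\mathcal I$. For a finite measure $\gamma$ on $\mathcal I$, define

$$
A_\gamma(x)=\int 1_I(x)\,d\gamma(I),\qquad\text{and put}\qquad a=1-A_{\gamma_0}.
$$

Since $a\ge 1-A$, the identifiability condition gives $\mu_0\{a=0\}=0$. By independence and Fubini's theorem,

$$
P(X_1\in B,\ \delta_1=0)=\int\mu_0(B\cap I)\,d\gamma_0(I)=\int_B(1-a)\,d\mu_0 . \tag{3}
$$

The uncensored and censored observations thus have the sub-distributions

$$
P(X_1\in dx,\ \delta_1=1)=a(x)\,d\mu_0(x),\qquad P(I_1\in dI,\ \delta_1=0)=\mu_0(I)\,d\gamma_0(I). \tag{4}
$$

Both (1) and (2) are cases of the following equation for a measure $\mu$:

$$
\mu(B)=\int_B a\,d\nu+\int\frac{\mu(B\cap I)}{\mu(I)}\,\mu_0(I)\,d\gamma(I)\qquad\text{for all Borel sets }B. \tag{5}
$$

Both sides are finite measures in $B$, so it is enough to check this for $B=(-\infty,t]$.

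For (2), let $\mu$ be the law of $F$. The integrand in (2) equals $\mu(B\cap I)\mu_0(I)/\mu(I)-\mu_0(B\cap I)$. This expression vanishes when $t\notin I$, so the integral may be taken over all of $\mathcal I$. By (3), we obtain (5) with $(\nu,\gamma)=(\mu_0,\gamma_0)$.

For (1), define the weights

$$
V_i=\frac{\delta_i}{a(X_i)},\qquad W_i=\frac{1-\delta_i}{\mu_0(I_i)},
$$

a weight being zero when its numerator is. By (4) they are almost surely finite. Let $\nu_n$ put mass $V_i/n$ at $X_i$, and let $\gamma_n$ put mass $W_i/n$ at $I_i$, for $i=1,\dots,n$. With $(\nu,\gamma)=(\nu_n,\gamma_n)$ the weights cancel the factors $a$ and $\mu_0(I)$ in (5), and what remains is (1) for the law $\mu$ of $F_n$.

## 3 UNIQUENESS AND CONSISTENCY

We first record the Glivenko–Cantelli theorem with weights, together with its usual proof.

**PROPOSITION 1** *Let $(U_i,T_i)$ be i.i.d., with $U_i\ge0$, $EU_1<\infty$ and $T_i\in[-\infty,\infty]$. Almost surely, $n^{-1}\sum_{i\le n}U_i1\{T_i\in J\}$ converges to $m(J)=E[U_11\{T_1\in J\}]$ uniformly over all intervals $J$.*

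*Proof* Given an integer $j\geq 1$, partition $[-\infty,\infty]$ into finitely many cells, each either a single point or an interval of $m$-measure at most $1/j$. The strong law applies to each cell. Every $J$ lies between two unions of cells whose $m$-measures differ by at most $2/j$. So the upper limit of the maximal error is almost surely at most $2/j$, for every $j$. ■

The next lemma is deterministic. It says that if $(\nu,\gamma)$ is close to $(\mu_0,\gamma_0)$, and $\nu$ gives little mass to the set where $a$ is small, then every solution of (5) is close to $\mu_0$.

**LEMMA 1** *Let $\nu$ and $\gamma$ be finite measures on $\mathbb R$ and $\mathcal I$, with $\nu\{a=0\}=0$. Put*

$$
\varepsilon=\sup_{J\text{ interval}}|\nu(J)-\mu_0(J)|,\qquad \eta=(1+\nu(\mathbb R))\,\|A_\gamma-A_{\gamma_0}\|+\varepsilon\,\gamma(\mathcal I).
$$

*If a probability measure $\mu$ with distribution function $F$ satisfies (5), then for every $c>0$,*

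$$
\|F-F_0\|\le\varepsilon+\nu\{a\le c\}+\sqrt{\eta/c}. \tag{6}
$$

*Proof* If $\mu(B)=0$, then (5) gives $\int_Ba\,d\nu=0$, so $\nu(B)=0$. Hence $\nu$ has a density $f$ with respect to $\mu$. Taking densities in (5), we get

$$
1=a(x)f(x)+\int 1_I(x)\frac{\mu_0(I)}{\mu(I)}\,d\gamma(I)\qquad\text{for $\mu$-almost all }x.
$$

In particular, both terms on the right lie in $[0,1]$. Subtracting $a+A_\gamma$ gives

$$
A_{\gamma_0}(x)-A_\gamma(x)=a(x)(f(x)-1)+\int 1_I(x)\frac{\mu_0(I)-\mu(I)}{\mu(I)}\,d\gamma(I).
$$

Integrate this against $d(\nu-\mu)=(f-1)\,d\mu$. The bounds just noted justify Fubini's theorem, and we obtain

$$
\int(A_{\gamma_0}-A_\gamma)\,d(\nu-\mu)=\int a(f-1)^2\,d\mu+\int\frac{[\mu_0(I)-\mu(I)]\,[\nu(I)-\mu(I)]}{\mu(I)}\,d\gamma(I). \tag{7}
$$

The left side is at most $(1+\nu(\mathbb R))\|A_\gamma-A_{\gamma_0}\|$. The last integrand is at least $-\varepsilon$, because for $p,q\ge0$ and $z>0$,

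$$
\frac{(p-z)(q-z)}{z}=\frac{pq}{z}+z-p-q\ \ge\ 2\sqrt{pq}-p-q\ \ge\ -|p-q|.
$$

Therefore $\int a(f-1)^2\,d\mu\le\eta$. For any interval $J$, the Cauchy–Schwarz inequality now gives

$$
\mu_0(J)-\mu(J)\le\varepsilon+\int_J(f-1)\,d\mu\le\varepsilon+\nu\{a\le c\}+\int_{\{a>c\}}|f-1|\,d\mu\le\varepsilon+\nu\{a\le c\}+\sqrt{\eta/c}.
$$

Taking $J=(-\infty,t]$ and $J=(t,\infty)$ proves (6). ■

**THEOREM 1** *In the model of Section 2, let $F_0$ and $G$ be arbitrary, subject to the identifiability condition. Then*

(i) *$F_0$ is the only distribution function that satisfies (2);*

(ii) *with probability one, $\|F_n-F_0\|\to0$ for every choice of distribution functions $F_n$ satisfying (1).*

*Proof* (i) Apply Lemma 1 with $(\nu,\gamma)=(\mu_0,\gamma_0)$. Then $\varepsilon=\eta=0$, so $\|F-F_0\|\le\mu_0\{a\le c\}$. As $c\downarrow0$, this bound tends to $\mu_0\{a=0\}=0$.

(ii) Apply Lemma 1 with $(\nu,\gamma)=(\nu_n,\gamma_n)$, and call the errors $\varepsilon_n$ and $\eta_n$. By (4) and $\mu_0\{a=0\}=0$, the expectations of the random measures $\nu_n$ and $\gamma_n$ are $\mu_0$ and $\gamma_0$. Also $1_I(x)=1\{l<x\}-1\{r\le x\}$. So Proposition 1, applied to $(V_i,X_i)$, $(W_i,L_i)$ and $(W_i,R_i)$, shows that almost surely

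$$
\varepsilon_n\to0,\qquad\|A_{\gamma_n}-A_{\gamma_0}\|\to0,\qquad\nu_n(\mathbb R)\to1,\qquad\gamma_n(\mathcal I)\to\gamma_0(\mathcal I).
$$

Hence $\eta_n\to0$. By the strong law, almost surely $\nu_n\{a\le1/j\}\to\mu_0\{a\le1/j\}$ for all integers $j\ge1$. None of these events depends on the choice of $F_n$. On their intersection, (6) gives

$$
\limsup_{n\to\infty}\|F_n-F_0\|\le\mu_0\{a\le1/j\}\qquad\text{for all }j,
$$

and the right side tends to zero as $j\to\infty$. ■

Theorem 2 of JM is the case in which $L\equiv l_0$ and the distributions of $X$ and $R$ are continuous. The following remarks show that it is also covered under wider readings of the word "solution".

*Remark 1* Suppose that zero denominators are allowed in (1) and (2), with $0/0=0$. An interval with $\mu(I)=0$ then sends its mass to its right end point. In (5) the last integral is restricted to $\{\mu(I)>0\}$, and a nonnegative measure $\rho$ is added, with $\rho(\mathbb R)\le\int_{\{\mu(I)=0\}}\mu_0(I)\,d\gamma$. We still have $\nu\ll\mu$, so $\mu(I)=0$ forces $\nu(I)=0$ and hence $\mu_0(I)\le\varepsilon$. The extra term on the right of (7) is

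$$
\int\frac{d\rho}{d\mu}\,d(\nu-\mu)\ge-\rho(\mathbb R)\ge-\varepsilon\,\gamma\{I:\mu(I)=0\}.
$$

This is the bound already allowed for these intervals, so Lemma 1 and Theorem 1 are unchanged.

*Remark 2* In JM the function $F$ in (2) arises as a pointwise limit, and is known at first only to be nondecreasing with values in $[0,1]$. Under their hypotheses, uniqueness holds in this class too.

If $F$ is right-continuous, the calculation in Section 2 expresses $F(t)$ as the right side of (5) at $B=(-\infty,t]$. By (3) that measure has total mass one, so $F$ is a distribution function and Theorem 1 applies.

In general, let $\mu$ be the Stieltjes measure of $t\mapsto F(t+)$. Since $L\equiv l_0$, (2) gives $F=F_0$ on $(-\infty,l_0]$. As $F_0$ is continuous, it follows that $F(r-)-F(l_0)=\mu[l_0,r)$. Take right limits in (2) by bounded convergence. The same calculation then shows that $F(\cdot+)$ is a distribution function satisfying (5) for $(\mu_0,\gamma_0)$, with $[l_0,r)$ in place of $(l_0,r)$. This replacement changes $a$ only at the $\mu_0$-null point $l_0$, and the proof of Lemma 1 does not use that the intervals are open. Thus $F(t+)=F_0(t)$ for all $t$, and $F=F_0$ because $F$ is monotone and $F_0$ is continuous.

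## 4 ILLUSTRATIVE EXAMPLES

In the main simulation of JM, the left end $L$ and the width $R-L$ are independent exponential variables. Neither end point is constant, so their theorem does not apply. However, $A(t)\le P(L<t)<1$ for every $t$. Theorem 1 therefore gives uniform strong consistency for this design, whatever the lifetime distribution.

Equation (1) can have many solutions. For the data $1,\,2,\,(3,6),\,(4,7)$ considered by JM, one solution puts mass $1/4$ at each of $1,\,2,\,4.5,\,5.5$. Another puts masses $1/4,\,1/4,\,1/2$ at $1,\,2,\,5$. The bound (6) is the same for all solutions, so under the identifiability condition the choice among them does not affect consistency. In particular the NPMLE, which is self-consistent by Theorem 1 of JM, is then uniformly strongly consistent.

Finally, for continuous $F_0$ the identifiability condition cannot be weakened. Suppose $A\equiv1$ on $[u,v]$ and $\mu_0[u,v]>0$. Then $u<v$, and the censoring interval almost surely contains $[u,v]$. Rearranging the mass of $\mu_0$ inside $[u,v]$ produces a different solution of (2) and leaves the law of the data unchanged. No estimator can be consistent for both distributions.
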